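# The largest linear region in the correlation plot of a hyperbolic attractor

Claude

*Autonomous unpublished manuscript*

## Abstract

The correlation dimension $D$ of an attractor is measured as the slope of a linear region in a log-log plot of pair counts. For $N$ points of one orbit on a uniformly hyperbolic attractor, we prove that this region exists, find where it ends, and derive error bars. If the stable direction is one-dimensional and non-arithmetic, the correlation integral is equivalent to $cr^D$. The empirical plot follows this law down to the radius $r_N$ if and only if $N^2r_N^D\to\infty$. For an open and dense set of area-contracting surface attractors, the law holds with a relative error $O(r^\beta)$. At the lower end of the region, the closest approaches of the orbit form a Poisson process. For these surface attractors, this gives asymptotically exact confidence intervals for $D$ whose length is a negative power of $N$.

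*Keywords:* Correlation dimension; Scaling region; Strange attractor; Poisson approximation

## 1 Introduction

This work starts from a question of Bardet [4], who needed the fractal dimension of a network of ravines. Following Grassberger and Procaccia [15], one computes from points $X_1,\dots,X_N$ with law $\mu$ the proportion

$$\widehat C_N(r)=\binom N2^{-1}\#\{i<j:\ |X_i-X_j|\le r\},\quad\text{which estimates}\quad C(r)=\int\mu(B(x,r))\,d\mu(x).$$

One then looks for a range where $\log\widehat C_N(r)$ is linear in $\log r$ (see [11] for current practice). Bardet assumes a zone on which the plot follows a Gaussian homoscedastic linear model, and he estimates its endpoints. This leaves three questions about the plot itself. Does a linear zone exist? How far does it extend? What is the law of the errors? We answer them for the kind of data for which the method was designed: one orbit on a strange attractor.

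On the first question, the multifractal formalism gives the limit $D$ of $\log C(r)/\log r$ for hyperbolic surface diffeomorphisms [25, 22]. This does not make the plot straight. The ratio $C(r)/r^D$ may oscillate, and local slopes then fail to converge, as Theiler [28] observed. For self-similar and self-conformal sets, such oscillations can be analysed by renewal theory [18] or Mellin transforms [6]. Those methods use maps that send small balls to approximate balls, which a hyperbolic diffeomorphism does not do.

On the second question, Eckmann and Ruelle [14] noted that $N^2r^D$ must be large, since otherwise there are too few pairs. The exponent $2/D$ is known to govern the shortest distance between orbits on a logarithmic scale [5]. Pair counts at shrinking radii are also studied by Baker and Todd [3], with applications to Gibbs–Markov maps, and in [10] for independent data.

On the third question, there are limit theorems and variance bounds for correlation sums [12, 21, 9], and consistency results for estimators [23, 7]. The usual error bars, due to Takens [27], assume an exact power law and independent distances.

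We prove the scaling law $C(r)\sim cr^D$, with a power saving for generic dissipative surface attractors. We then show that the Eckmann–Ruelle condition is sufficient, with no logarithmic loss, on every mixing hyperbolic attractor. Finally, we show that Takens' error bars become correct when only one distance is kept for each close encounter of the orbit with itself. To our knowledge, these are the first proved confidence intervals for the correlation dimension of a strange attractor that do not assume a scaling law.

The proofs use the transfer operator approach to renewal theory [18], Dolgopyat's cancellation method [13] in a form close to [2, 26], and Poisson approximation after removal of clumps [1]. The Poisson limit for independent points is due to Silverman and Brown [24]. The new steps are an exact renewal identity for the measure transverse to the unstable leaves, and the estimates of Lemma 1, which control pair counts down to the smallest scale. Uniform hyperbolicity is needed throughout, so the Hénon and Lorenz attractors and the spatial data of [4] are not covered.

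Section 2 gives the assumptions and Section 3 the main results. Section 4 applies them to the estimation of $D$, and Section 5 contains the proofs.

## 2 Assumptions

**Assumption A:** *$M$ is a smooth submanifold of $\mathbb R^d$ and $f$ is a $C^\infty$ diffeomorphism of $M$. It has a compact, topologically mixing hyperbolic attractor $\Lambda$, with splitting $E^s\oplus E^u$ and $u=\dim E^u\ge1$. We observe $X_i=f^i(X_0)$ for $1\le i\le N$, where the law of $X_0$ is the Sinai–Ruelle–Bowen measure $\mu$ of $\Lambda$.*

Distances $|x-y|$ are Euclidean. The embedding is arbitrary, so delay coordinates are allowed whenever they embed $M$. The statistician knows neither $M$ nor $f$.

Fix a smooth Riemannian metric in which $Df$ contracts $E^s$ and expands $E^u$, and set

$$\tau=-\log\|Df|_{E^s}\|>0,\qquad \varphi=-\log|\det Df|_{E^u}|<0 .$$

The sum of $\tau$ along a periodic orbit is called its *stable exponent*.

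**Assumption B:** *$\dim E^s=1$, and the stable exponents of the periodic orbits do not lie in a discrete subgroup of $\mathbb R$.*

Two exponents with an irrational ratio are enough. Let $P$ denote topological pressure. The function $p(t)=P(2\varphi+t\tau)$ increases strictly to $+\infty$, and $p(0)<P(\varphi)=0$. We define $t_0>0$ and $D$ by

$$p(t_0)=0,\qquad D=u+t_0. \tag{2.1}$$

When $M$ is a surface, fix a Markov partition whose rectangles have intervals as unstable sections [19, Appendix 2]. A cycle $w$ of the transition graph codes a periodic orbit. We write $\tau[w]$ for the sum of $\tau$ along this cycle.

**Assumption C:** *$M$ is a surface, some iterate of $f$ contracts area at every point of $\Lambda$, and two cycles $w_1,w_2$ based at the same symbol satisfy*

$$\tau[w_1w_2]\ne\tau[w_1]+\tau[w_2]. \tag{2.2}$$

- Condition (2.2) is open, by structural stability. It is dense, because a small perturbation can change the exponent of one periodic orbit and leave two others unchanged.
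- Assumption C implies Assumption B, as the proof of Theorem 3.1 will show.

## 3 The linear region of the correlation plot

### 3.1 Existence of the region

**Theorem 3.1.** *Under Assumptions A and B, there is $c>0$ such that $C(r)\sim cr^D$ as $r\to0$. Under Assumptions A and C, there is $\beta>0$ such that*

$$C(r)=c\,r^D\big(1+O(r^\beta)\big). \tag{3.1}$$

### 3.2 Extent of the region

The next result holds in every dimension and needs no scaling law.

**Theorem 3.2.** *Under Assumption A, there are $K,r_0>0$ such that, for all $N\ge2$ and $r\le r_0$ with $N^2C(r)\ge1$,*

$$\mathbb E\sup_{r\le r'\le r_0}\Big|\frac{\widehat C_N(r')}{C(r')}-1\Big|\le K\big(N^2C(r)\big)^{-1/16}. \tag{3.2}$$

All pairs are counted here, including those that are close in time.

**Corollary 1.** *Under Assumptions A and B, let $0<2r_N\le r_N'\to0$. Then*

$$\sup_{r_N\le r\le r_N'}\big|\log\widehat C_N(r)-\log c-D\log r\big|\xrightarrow[N\to\infty]{\mathcal P}0\quad\Longleftrightarrow\quad N^2r_N^D\to\infty. \tag{3.3}$$

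In this sense the largest linear region is $N^{-2/D}\ll r\ll1$.

### 3.3 The lower end of the region

If $X_i$ is close to $X_j$, then $X_{i+1}$ is close to $X_{j+1}$. Small distances therefore come in clumps, and we keep one from each.

**Definition.** Let $m=\lceil(\log N)^2\rceil$. A pair $m<i<j\le N-m$ is a *closest approach* if, for $1\le k\le m$,

$$|X_i-X_j|\le|X_{i-k}-X_{j-k}|\quad\text{and}\quad|X_i-X_j|<|X_{i+k}-X_{j+k}|.$$

Let $R_1\le R_2\le\cdots$ be the distances of the closest approaches, completed by $+\infty$.

**Theorem 3.3.** *Under Assumptions A and B, there are $c_*,\kappa>0$ with the following property. For each $N$, the data can be coupled with the arrival times $\Gamma_1<\Gamma_2<\cdots$ of a unit Poisson process so that*

$$\eta_N:=\max_{l\le N^\kappa}\Big|\frac{c_*N^2R_l^D}{\Gamma_l}-1\Big|\xrightarrow[N\to\infty]{\mathcal P}0. \tag{3.4}$$

*Under Assumptions A and C, one can also require that $N^\kappa\eta_N\to0$ in probability.*

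**Remark 1.** The errors in the plot of $\log l$ against $\log R_l$ behave like $-\log(\Gamma_l/l)$. They are dependent and heteroscedastic. However, for fixed $k$, the variables $l\log(R_{l+1}/R_l)$, $l\le k$, converge to independent exponential variables with mean $1/D$. The homoscedastic model is thus found in these rescaled increments.

## 4 Application to the estimation of the dimension

### 4.1 The log-log regression

**Corollary 2.** *Let $\widetilde D_N$ be the least squares slope of the plot on a geometric grid from $r_N$ to $r_N'$, where $2r_N\le r_N'\to0$ and $N^2r_N^D\to\infty$. Under Assumptions A and B, $\widetilde D_N$ is consistent. Under Assumptions A and C,*

$$\widetilde D_N-D=O_{\mathbb P}\big((N^2r_N^D)^{-1/16}+(r_N')^\beta\big).$$

### 4.2 Confidence intervals

Apply Takens' estimator to the closest approaches:

$$\widehat D_k=\Big(\frac1k\sum_{l=1}^k\log\frac{R_{k+1}}{R_l}\Big)^{-1}.$$

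**Corollary 3.** *Under Assumptions A and B, for fixed $k$, $kD/\widehat D_k$ converges in law to the Gamma$(k,1)$ distribution. Under Assumptions A and C, if $k\to\infty$ and $k+1\le N^\kappa$, then*

$$\sqrt k\,\frac{\widehat D_k-D}{\widehat D_k}\xrightarrow[N\to\infty]{\mathcal L}\mathcal N(0,1). \tag{4.1}$$

Hence $\widehat D_k(1\pm1.96/\sqrt k)$ has asymptotic coverage 95%, and no long-run variance has to be estimated.

**Remark 2.** The exponents $\beta$ and $\kappa$ depend on the attractor. We do not compute them, and we do not claim that the rates are optimal.

## 5 Proofs

The constants $K<\infty$, $\theta\in(0,1)$ and $\alpha>0$ depend only on the system and may change from line to line. Birkhoff sums are denoted by $S_n$. For $x,y\in\Lambda$ put $\delta_k=|f^kx-f^ky|$. In probability statements about $x$ and $y$, they are independent with law $\mu$.

### 5.1 Preliminaries

We use the following classical facts [8, 17, 20].

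**(F1)** $\Lambda$ contains its unstable manifolds and has local product structure. Local stable and unstable leaves are discs of uniform size and bounded curvature. The bundles and holonomies are Hölder. There is $\varepsilon_0>0$ such that, if $\delta_k\le\varepsilon_0$ for $0\le k\le n$, then $\delta_k\le K(\theta^k\delta_0+\theta^{n-k}\delta_n)$.

**(F2)** $\mu$ has support $\Lambda$ and is the equilibrium state of $\varphi$. Its conditional laws on local unstable leaves have densities. The ratio of the density at $y$ to that at $z$ is

$$\rho(z,y)=\exp\sum_{k\ge1}\big(\varphi(f^{-k}y)-\varphi(f^{-k}z)\big)=1+O(|y-z|^\alpha).$$

**(F3)** If $x\in\Lambda$ and $|x-f^kx|\le r$ with $r$ small, there is $q=f^kq\in\Lambda$ with $|f^ix-f^iq|\le Kr$ for $0\le i\le k$. Moreover $\sum_{q=f^kq}e^{S_k\varphi(q)}\le K$.

**(F4)** A Markov partition codes $\Lambda$ by a mixing subshift of finite type $(\Sigma,\sigma)$. The coding is Hölder and boundedly finite-to-one, and $\mu$ lifts to a Gibbs measure. Two cylinders separated by a gap of $n$ coordinates are independent up to a factor $1+O(\theta^n)$. Every Hölder function $g$ is Hölder cohomologous to a Hölder function $g^+$ of the future $(\omega_0,\omega_1,\dots)$.

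**(F5)** Let $g,h$ be real Hölder functions of the future. The transfer operator with potential $g$, acting on Hölder functions of small exponent, has the simple eigenvalue $e^{P(g)}$ with a positive eigenfunction. The rest of its spectrum lies in a smaller disc, and this picture persists analytically under small complex perturbations. The operator with potential $g+ih$ has spectral radius at most $e^{P(g)}$. Its spectrum contains $e^{P(g)}$ if and only if all periodic sums of $h$ lie in $2\pi\mathbb Z$.

Comparing $C(r)$ with $\sum_Q\mu(Q)^2$, over a grid of cubes of diameter $r$, gives

$$C(r')\le K(r'/r)^d\,C(r)\quad(r'\ge r),\qquad C(r)\ge r^d/K\quad(r\le1). \tag{5.1}$$

**Lemma 1.** *Under Assumption A, for small $r$, $x_0,x_1\in\Lambda$, $k\ge1$ and $0<\eta\le1$:*

- *(a) $C((1+\eta)r)-C(r)\le K\sqrt\eta\,C(r)$;*
- *(b) $\mu\big(B(x_0,r)\cap f^{-k}B(x_1,r)\big)\le K(\theta^k+r)\,\mu(B(x_0,2r))$;*
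- *(c) $\mu(B(x_0,r))\le Kr^\alpha\sqrt{C(r)}$;*
- *(d) $\mu\{x:|x-f^kx|\le r\}\le Kr^\alpha\sqrt{C(r)}$.*

*Proof.* By (F2), the masses of two subsets of a small ball can be compared through their volumes on each local unstable leaf $W$.

(a) Suppose that $W$ meets $B(x_0,2r)$. In graph coordinates on $W$, the function $y\mapsto|y-x_0|^2$ has Hessian $2I+O(r)$ there. On each coordinate line, it therefore belongs to $(r^2,(1+\eta)^2r^2]$ on a set of length at most $K\sqrt\eta\,r$. So the annulus has leaf volume at most $K\sqrt\eta\,r^u$, while $B(x_0,3r)$ has leaf volume at least $r^u/K$. Integrate over $x_0$ and use (5.1).

(b) Let $R=\min(\varepsilon_0,\theta^{-k}r/K)$, chosen so that $f^{-k}$ maps leaf discs of radius $R$ into leaf discs of radius $r$. If $R\le Kr$, there is nothing to prove.

Otherwise, take a maximal subset of $f^k(W\cap B(x_0,r))\cap B(x_1,r)$ that is $R$-separated in the leaf metric. Two points of $B(x_1,r)$ at leaf distance at most $\varepsilon_0$ are at leaf distance at most $Kr$. Hence the discs of radius $Kr$ around the chosen points cover the set. The concentric discs of radius $R/2$ are disjoint, and their preimages lie in $W\cap B(x_0,2r)$. Bounded distortion of the Jacobian of $f^{-k}$ gives a volume ratio of at most $K(r/R)^u$.

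(c) Write the leaves meeting $B(x_0,r)$ as graphs over $E^u(x_0)$. Their slope above $v$ is $O((r+|v|)^\alpha)$. So they stay within $Kr$ of $x_0+E^u(x_0)$ as long as $|v|\le r^{1/(1+\alpha)}$.

We can thus find at least $r^{-\alpha/(1+\alpha)}/K$ disjoint balls of radius $Kr$, each containing a disc of radius $r$ of every such leaf. Each ball has mass at least $\mu(B(x_0,r))/K$. Consequently $C(2Kr)\ge r^{-\alpha/(1+\alpha)}\mu(B(x_0,r))^2/K$, and (5.1) applies.

(d) By (F3), the set is covered by the sets $\{x:|f^ix-f^iq|\le Kr,\ 0\le i\le k\}$ with $q=f^kq$. The intersection of such a set with $W$ is mapped by $f^k$ into a leaf disc of radius $Kr$. Its volume is therefore at most $Kr^ue^{S_k\varphi(q)}$, and the mass of the set is at most $Ke^{S_k\varphi(q)}\mu(B(q,2Kr))$. Sum over $q$ and use (c). □

For all integers $k,l$, part (b) gives

$$\mathbb P\big(|x-y|\le r,\ |f^kx-f^ly|\le r\big)\le K\big(\theta^{\max(|k|,|l|)}+r\big)C(r). \tag{5.2}$$

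Indeed, by symmetry suppose that $|k|\ge|l|$. Condition on $y$, and apply (b) to $x$ if $k>0$ and to $f^kx$ if $k<0$.

### 5.2 Proof of Theorem 3.1

For later use, fix $L\ge0$. We prove both assertions, with a constant $c_L>0$, for

$$C_L(r)=\mathbb P(\delta\le r),\qquad\delta=\delta(x,y)=\min_{0\le k\le L}\delta_k .$$

The theorem is the case $L=0$. Note that $\delta$ is comparable to $|x-y|$.

We study $I(t)=\mathbb E\,\delta^{-u-t}$. Call a function of $t$ *tame* if it is holomorphic and of polynomial growth in some strip $|\operatorname{Re}t-t_0|\le\beta_0$.

**1. Integration along the unstable leaves.** By (F2), each stable leaf carries a measure $\nu$ such that, locally,

$$d\mu(y)=\rho(z,y)\,d\mathrm{vol}_{W^u(z)}(y)\,d\nu(z).$$

The unstable holonomy $z\mapsto z'$ has $\nu$-Jacobian $\rho(z,z')$. Invariance of $\mu$ gives $\nu(fE)=\int_Ee^\varphi d\nu$. For $z\in\Lambda$ on the local stable leaf of $x$, define

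$$\ell(x,z)=\lim_{n\to\infty}e^{S_n\tau(x)}\operatorname{dist}(f^nx,f^nz),\qquad\Delta(x,z)=\exp\sum_{k\ge0}\big(\varphi(f^kz)-\varphi(f^kx)\big).$$

Since $\dim E^s=1$, we have $\operatorname{dist}(fx,fz)=e^{-\tau(x)}\operatorname{dist}(x,z)(1+O(|x-z|))$. Both limits therefore converge exponentially fast. The Hölder constants of their approximations grow at most exponentially, so $\ell$ and $\Delta$ are Hölder. Also $\ell=\operatorname{dist}(x,z)(1+O(\ell))$ and $\Delta=1+O(\ell^\alpha)$.

With $d\nu_x=\Delta(x,\cdot)\,d\nu$, we have the exact relations

$$\ell(fx,fz)=e^{-\tau(x)}\ell(x,z),\qquad\nu_{fx}(fE)=e^{\varphi(x)}\nu_x(E). \tag{5.3}$$

Let $e^s$ be a unit vector of $E^s(x)$ and put $n_x(v)=\min_{0\le k\le L}|Df^k(x)v|$. For $\operatorname{Re}t>0$, set

$$A_t(x)=\int_{E^u(x)}n_x(e^s+v)^{-u-t}\,dv .$$

This does not depend on the sign of $e^s$. Parametrize the local unstable leaf of $z$ by $v\in E^u(x)$. Then

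$$\delta(x,y)=n_x(\pm\ell e^s+v)+O\big((\ell+|v|)^{1+\alpha}\big),$$

and both $\delta$ and its main term are comparable to $\ell+|v|$. The volume element and $\rho$ equal $1+O((\ell+|v|)^\alpha)$. Take $\alpha<t_0/2$ and substitute $v=\ell v'$. For $\operatorname{Re}t$ near $t_0$, this gives

$$\int_{W^u_{\rm loc}(z)}\delta(x,y)^{-u-t}\rho(z,y)\,dy=A_t(x)\,\Delta(x,z)\,\ell^{-t}+O\big((1+|t|)\,\ell^{\alpha-\operatorname{Re}t}\big). \tag{5.4}$$

**2. The renewal identity.** Let $\chi$ be smooth and nonincreasing on $[0,\infty)$, equal to $1$ near $0$, with small support. Put $\psi_t=\varphi+t\tau$ and

$$V_t(x)=\int\chi(\ell)\,\ell^{-t}d\nu_x,\qquad B_t(x)=\int\big[\chi(e^{-\tau(x)}\ell)-\chi(\ell)\big]\ell^{-t}d\nu_x .$$

By (5.3), $V_t\circ f=e^{\psi_t}(V_t+B_t)$. Iterating (5.3) backwards also shows that $\nu_x(\{x\})=0$. Telescoping the cutoffs therefore gives

$$V_t=\sum_{n\ge1}\big(e^{S_n\psi_t}B_t\big)\circ f^{-n}. \tag{5.5}$$

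For real $t$ this follows from monotone convergence, since $B_t\ge0$. For complex $t$ it holds wherever $V_{\operatorname{Re}t}<\infty$. Since $V_t>0$ for real $t$, $B_t$ is not identically zero.

The integrand of $B_t$ is Hölder in $(x,z)$ and vanishes for small $\ell$. The unstable holonomy between the stable leaves of $x$ and $x'$ moves points by $O(|x-x'|^\alpha)$ and has Jacobian $1+O(|x-x'|^\alpha)$. Thus $B_t$ is tame with values in a Hölder space. So is $A_t$, by its formula.

For real $t$, the Gibbs property gives $\int e^{S_n\psi_t}d\mu\le Ke^{np(t)}$. Hence $\int V_t\,d\mu<\infty$ for $t<t_0$.

Now integrate (5.4) against $\chi(\ell)\,d\nu(z)\,d\mu(x)$. The error is bounded by $K(1+|t|)\int V_{\operatorname{Re}t-\alpha}\,d\mu$, so it is tame. The pairs removed by the cutoffs are at a distance bounded below, so their contribution is also tame. For $\operatorname{Re}t$ slightly less than $t_0$, we obtain that $I(t)$ converges and

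$$I(t)=\sum_{n\ge0}\int(A_t\circ f^n)\,e^{S_n\psi_t}B_t\,d\mu+\text{tame}. \tag{5.6}$$

**3. Reduction to a transfer operator.** Lift (5.6) to $\Sigma$. Replace $\varphi,\tau$ by $\varphi^+,\tau^+$, absorbing the coboundaries into $A_t$ and $B_t$. Normalize $\varphi^+$ so that $e^{S_k\varphi^+}$ gives the conditional probabilities of the past given the future.

These probabilities are uniformly log-Hölder in the future. So the conditional expectation $B_t^+$ of $B_t$ given the future is again a tame Hölder family. Let $\mathcal L_t$ be the transfer operator with potential $2\varphi^++t\tau^+$.

By freezing the remote past, write $A_t=\sum_{j\ge0}A_{t,j}$. Here $A_{t,j}$ depends only on the coordinates $\ge-j$, and $\|A_{t,j}\|_\infty\le K\theta^j\|A_t\|$, where $\|\cdot\|$ is the Hölder norm. For $j\le n$,

$$\int(A_{t,j}\circ\sigma^n)e^{S_n\psi_t^+}B_t\,d\mu=\Theta_{t,j}\big(\mathcal L_t^{n-j}B_t^+\big),\qquad\Theta_{t,j}(v):=\int(A_{t,j}\circ\sigma^j)e^{S_j\psi_t^+}v\,d\mu .$$

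We have $|\Theta_{t,j}(v)|\le K\theta^je^{jp(\operatorname{Re}t)}\|A_t\|\|v\|_\infty$. So $\Theta_t=\sum_j\Theta_{t,j}$ is a tame family of functionals for the supremum norm. For each $n$, the terms with $j>n$ total at most $K\theta^ne^{np(\operatorname{Re}t)}\|A_t\|\|B_t\|$, and their sum over $n$ is tame. Therefore

$$I(t)=\Theta_t\big((1-\mathcal L_t)^{-1}B_t^+\big)+\text{tame}. \tag{5.7}$$

**4. Conclusion under Assumption B.** The coding is boundedly finite-to-one, so the periodic sums of $\tau^+$ lie in no discrete subgroup. By (F5), $I$ extends holomorphically across the line $\operatorname{Re}t=t_0$, except at $t_0$. There it has at most a simple pole, because $p'(t_0)>0$.

The pole is present. Indeed, for real $t$ the terms of (5.6) are nonnegative. At $t_0$ they are at least $K^{-1}\int\mathcal L_{t_0}^nB_{t_0}^+d\mu$, which has a positive limit. Fatou's lemma gives $I(t)\to\infty$ as $t\uparrow t_0$. Write the polar part as $Dc_L/(t_0-t)$.

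The nondecreasing function $G(z)=\mathbb E[\delta^{-D-1};\delta\ge e^{-z}]$ has Laplace–Stieltjes transform $s\mapsto I(t_0+1-s)$. This converges for $\operatorname{Re}s>1$, and its only singularity on $\operatorname{Re}s=1$ is the pole $Dc_L/(s-1)$. The Wiener–Ikehara theorem gives $G(z)\sim Dc_Le^z$. Integration by parts in $\int_z^\infty e^{-(D+1)z'}dG(z')$ yields $C_L(r)\sim c_Lr^D$.

**5. Conclusion under Assumption C.** We need the following estimate, proved below.

**Lemma 2.** *Under Assumptions A and C, $\tau^+$ can be chosen so that, for $|a-t_0|\le1$ and $|b|$ large,*

$$\|\mathcal L_{a+ib}^nv\|_\infty\le K|b|\,\theta^ne^{np(a)}\|v\|\qquad(n\ge0).$$

If Assumption B failed, $1$ would be an eigenvalue of $\mathcal L_{t_0+ib}$ for arbitrarily large $b$. Lemma 2 excludes this, so Assumption B holds. Use Lemma 2 in (5.7) for large $|b|$, and Step 4 for bounded $|b|$. This shows that $I(t)-Dc_L/(t_0-t)$ is tame.

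Bound $\mathbf 1_{[0,1]}$ above and below by smooth functions $\Psi$ that differ from it only on $[1-\eta,1+\eta]$. Their Mellin transforms satisfy $\widehat\Psi(D)=1/D+O(\eta)$, and $\widehat\Psi(s)=O(\eta^{-j}|s|^{-j-1})$ for every $j$. In the formula

$$\mathbb E\,\Psi(\delta/r)=\frac1{2\pi i}\int_{\operatorname{Re}s=D-\beta_0}\widehat\Psi(s)\,r^sI(s-u)\,ds,$$

move the contour to $\operatorname{Re}s=D+\beta_0$. We get $C_L(r)=c_Lr^D(1+O(\eta+\eta^{-K}r^{\beta_0}))$. Take $\eta=r^{\beta_0/(K+1)}$. □

*Proof of Lemma 2.*

**i. Smoothness of $\tau^+$.** The stable line field is defined near $\Lambda$. It is the invariant section for the action of $Df^{-1}$ on directions. After $n$ steps, this action contracts directions by a factor comparable to $e^{S_n\varphi-S_n\tau}$, whereas $\|Df^n\|$ is comparable to $e^{-S_n\varphi}$.

By the $C^r$ section theorem [16, Theorem 3.5], the field is $C^2$ if, for some $n$, the first factor times $\|Df^n\|^2$ is everywhere less than $1$. This product is comparable to $|\det Df^n|\le K\theta^n$. So $\tau$ is $C^2$ near $\Lambda$, and so is the local unit speed flow $\Phi_v$ along the stable leaves.

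Choose an unstable interval $I_i$ in each rectangle, and let $h$ be the projection onto it along stable leaves. Put

$$U(x)=\sum_{k\ge0}\big[\tau(f^kx)-\tau(f^khx)\big].$$

Then $\tau^+:=\tau-U+U\circ f=\tau\circ h+U\circ f\circ h$ depends only on the future.

Let $x$ move along an unstable interval. Write $f^khx=\Phi_{v_k}(f^kx)$. With the orientation transported by $f^k$,

$$v_k(x)=\int_0^{v_0(x)}e^{-S_k\tau(\Phi_vx)}\,dv .$$

On this stable segment, $|\nabla S_k\tau|\le K\sum_{i<k}\|Df^i\|\le Ke^{-S_k\varphi(x)}$. Therefore

$$|v_k|\le Ke^{-S_k\tau(x)},\qquad|v_k'|\le Ke^{-S_k(\tau+\varphi)(x)}\le K\theta^k.$$

The $C^2$ function $F(y,v)=\tau(y)-\tau(\Phi_vy)$ vanishes for $v=0$, so $|\partial_yF|\le K|v|$. The $k$th term of $U$ is $F(f^kx,v_k)$, and its derivative is at most $K(|v_k|e^{-S_k\varphi}+|v_k'|)\le K\theta^k$. Thus $U$ is $C^1$ along unstable intervals. It follows that $\tau^+$ is $C^1$ on each branch of the piecewise $C^2$ Markov map $T=h\circ f$ of $\bigsqcup_iI_i$.

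**ii. Two branches with different phases.** For an inverse branch $T_w$ of $T^n$, put $\tau_w=S_n\tau^+\circ T_w$. Since $|T_w'|\le K\theta^n$, the derivatives $\tau_w'$ are uniformly bounded. They converge uniformly when $w$ is extended to an infinite past.

Let $i$ be the base symbol in (2.2). Suppose that the limit on $I_i$ is the same for all pasts, and let $Y$ be a primitive of it. For a cycle $w$ based at $i$, the identity $\tau_{w'w}=\tau_w+\tau_{w'}\circ T_w$ shows that $\tau_w-Y+Y\circ T_w$ is constant. Its value at the fixed point of $T_w$ is $\tau[w]$. These constants add under concatenation, which contradicts (2.2).

Two limits therefore differ by a definite amount on some subinterval. By mixing, each $I_j$ is sent into this subinterval by an inverse branch of some fixed length. Composing, we obtain $c_0>0$ such that, for every large $n$ and every $j$, two branches $w,\tilde w$ of length $n$ satisfy

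$$c_0\le|(\tau_w-\tau_{\tilde w})'|\le K\quad\text{on }I_j. \tag{5.8}$$

**iii. Cancellation.** Conjugate by the positive eigenfunction of $\mathcal L_a$ and divide by $e^{np(a)}$. Then $\mathcal L_{a+ib}^n$ becomes

$$\mathcal M_b^nv=\sum_{|w|=n}g_wz_w,\qquad z_w=e^{ib\tau_w}\,v\circ T_w,\qquad g_w>0,\quad\sum_wg_w=1.$$

The operator $\mathcal M_0$ preserves a Gibbs measure $\pi$. All constants below are uniform in $a$.

For $\omega,\omega'$ with the same first symbol, let $J$ be the smallest cylinder interval containing both, and put $\lambda(\omega,\omega')=(|b|\,|J|)^\alpha$. When $\lambda\le1$, both $\log g_w$ and $b\tau_w$ differ by at most $K\lambda$ between $\omega$ and $\omega'$. The branch $T_w$ multiplies $\lambda$ by at most $K\theta^n$.

Call $(v,H)$ *$E$-regular* if $H>0$, $|v|\le H$ and, whenever $\lambda\le1$,

$$|\log H(\omega)-\log H(\omega')|\le E\lambda,\qquad|v(\omega)-v(\omega')|\le E\lambda H(\omega).$$

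For such a pair with $E\ge1$, put $v_1=\mathcal M_b^nv$, $H_1=(\mathcal M_0^nH^2)^{1/2}$ and $\zeta=EK\theta^n$. If $\zeta\le1$, termwise comparison and the Cauchy–Schwarz inequality show that $(v_1,H_1)$ is $K_1$-regular, with $K_1$ independent of $E$ and $n$. Fix $E=2K_1+2$.

Partition the space into the maximal cylinders $Q$ of length at most $c_1/|b|$. For $c_1$ small, (5.8) shows that the oscillation of $b(\tau_w-\tau_{\tilde w})$ on each $Q$ lies in $[c_2,1]$, with $c_2>0$ independent of $n$. Fix $n$ so that $\zeta$ is much smaller than $c_2$.

We claim that, for some $\eta>0$, each $Q$ contains a point where $|v_1|\le(1-\eta)H_1$. Use the identity

$$H_1^2-|v_1|^2=\sum_wg_w\Big[(H\circ T_w)^2-|z_w|^2+|z_w-v_1|^2\Big].$$

The weights $g_w$ are bounded below, since $n$ is fixed. If the claim fails on $Q$ for a small $\eta$, then on $Q$, for every $w$,

$$|z_w-v_1|\le K\sqrt\eta\,|v_1|\quad\text{and}\quad H\circ T_w\le2|z_w|.$$

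By the first inequality, $z_w/z_{\tilde w}$ has argument $O(\sqrt\eta)$. By the second and regularity, the argument of each $v\circ T_w$ varies by at most $4\zeta$ on $Q$. The oscillation of $b(\tau_w-\tau_{\tilde w})$ is then at most $8\zeta+K\sqrt\eta<c_2$, a contradiction.

By regularity, $|v_1|\le(1-\eta/2)H_1$ on a subcylinder $Q'\subset Q$ of bounded relative depth. Thus $|Q'|\ge1/(K|b|)$ and $\pi(Q')\ge\pi(Q)/K$. Put $H_2=(1-\eta'\mathbf 1_{\bigcup Q'})H_1$ with $\eta'\le\eta/2$. Since $\lambda$ is bounded below between $Q'$ and its complement, $(v_1,H_2)$ is $E$-regular for $\eta'$ small. Since $H_1$ varies by a bounded factor on each $Q$,

$$\int H_2^2\,d\pi\le\gamma\int H_1^2\,d\pi=\gamma\int H^2\,d\pi\qquad\text{for some }\gamma<1.$$

Start from $(v,K\|v\|)$ and iterate. This gives $\int|\mathcal M_b^{kn}v|\,d\pi\le K\gamma^{k/2}\|v\|$. Termwise comparison also gives $\|\mathcal M_b^{kn}v\|\le K|b|\|v\|$. By the spectral gap of $\mathcal M_0$,

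$$\|\mathcal M_b^{2kn}v\|_\infty\le\big\|\mathcal M_0^{kn}|\mathcal M_b^{kn}v|\big\|_\infty\le K\big(\gamma^{k/2}+|b|\theta^{kn}\big)\|v\|.$$

The other powers follow, because $\mathcal M_b$ does not increase the supremum norm. □

### 5.3 Proof of Theorem 3.2

We may assume that $N$ is large. Let $m=\lceil(\log N)^2\rceil$. Choose a stationary sequence $X_i'\in\Lambda$ such that $X_i'$ depends only on the symbols $\omega_{i-m},\dots,\omega_{i+m}$ and $|X_i-X_i'|\le\varepsilon_N:=K\theta^m$. The error $\varepsilon_N$ is smaller than every power of $1/N$. By (F4):

**(M)** A bounded number of blocks of $(X_i')$, separated by gaps of at least $3m$, have a joint law with density $1+O(\theta^m)$ with respect to the product of their laws.

Write $C=C(r)$ and $n=N^2C\ge1$. Lemma 1(c) gives $C\le Kr^\alpha$, so $r\ge N^{-K}$. By (5.1), $r\le K(n/N^2)^{1/d}$. Taking $\alpha\le1/4$, we deduce

$$m^2r^\alpha\le Kn^{1/4}. \tag{5.9}$$

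Call a pair $i<j$ *far* if $j-i>20m$. By Lemma 1(d), the expected number of other pairs at distance at most $r$ is at most $KNmr^\alpha\sqrt C\le Kn^{3/4}$.

The number of far pairs at distance at most $r$ lies between $S_-$ and $S_+$, where $S_\pm$ counts the far pairs with $|X_i'-X_j'|\le r\pm2\varepsilon_N$. By (M) and Lemma 1(a),

$$\mathbb ES_\pm=\tbinom N2\,C\,\big(1+O(m/N)\big).$$

To bound the variance, consider two far pairs. Call two indices *linked* if they differ by at most $3m$. Each index is linked to at most one index of the other pair.

- With no link, the covariance is $O(\theta^mC^2)$ by (M).
- There are $O(N^3m)$ terms with one link. By (M) and Lemma 1(c), each has joint probability at most $Kr^\alpha C^{3/2}$.
- With two links, the pairs are $(i,j)$ and $(i+k,j+l)$ with $|k|,|l|\le3m$. By (M) and (5.2), these terms total at most $KN^2C(1+m^2r)$.

With (5.9), this gives $\operatorname{Var}S_\pm\le Kn^{7/4}$. Hence

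$$\mathbb E\big|\widehat C_N(r)/C(r)-1\big|\le K\big(N^2C(r)\big)^{-1/8}. \tag{5.10}$$

The function $C$ is continuous on $(0,r_0]$ by Lemma 1(a). Form a grid from $r$, $r_0$ and one radius with $N^2C=l^{16}$ for each integer $l$ for which this value lies between $n$ and $N^2C(r_0)$. By (5.10), the expected sum of the errors on the grid is at most

$$Kn^{-1/8}+K\sum_{l\ge n^{1/16}}l^{-2}\le Kn^{-1/16}.$$

Between consecutive grid points, $C$ changes by a factor $1+O(n^{-1/16})$. Since $\widehat C_N$ is nondecreasing, (3.2) follows. □

### 5.4 Proof of Theorem 3.3

Define $r_\pm$ by $N^2r_\pm^D=N^{\pm2\kappa}$. Below, $\gamma>0$ denotes an exponent that does not depend on $\kappa\in(0,1/2]$. We choose $\kappa$ small at the end.

**1. The intensity.** Let $r\in[r_-,r_+]$. For two independent orbits, let $\delta_k'$ be the distance between their approximations at time $k$. Let $q_N(r)$ be the probability that $\delta_0'\le r$ and that time $0$ is a closest approach for $(\delta_k')$.

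Consider the stationary random set $Z=\{k:\delta_k'\le r\}$. A *clump* is a nonempty subset of $Z$ of diameter at most $m$, at distance greater than $m$ from the rest of $Z$. If $0\in Z$ belongs to no clump, then $Z$ contains some $k$ with $m/2<|k|\le2m$. By (5.2), this has probability $O(N^{-\gamma}r^D)$.

Each clump contains exactly one closest approach. It also contains exactly one point followed by $m$ points outside $Z$. By stationarity, these two kinds of points have the same intensity. Lemma 1(a) allows us to replace $\delta_k'$ by $\delta_k$, so

$$q_N(r)=\mathbb P(\delta_0\le r,\ \delta_k>r\text{ for }1\le k\le m)+O(N^{-\gamma}r^D).$$

Fix an even $L$ with $2K\theta^{L/2}\le1$, for the constants in (F1). Suppose that $\delta_0\le r$, that $\delta_k>r$ for $1\le k\le L$, and that $\delta_j\le r$ for some $L<j\le m$. By (F1) at time $L/2$, the orbits separate by more than $\varepsilon_0$ before time $j$. This forces $j\ge K^{-1}\log(1/r)$, so (5.2) bounds the probability by $O(N^{-\gamma}r^D)$. We may thus replace $m$ by $L$:

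$$q_N(r)=C_L(r)-C_{L-1}(r)+O(N^{-\gamma}r^D). \tag{5.11}$$

Put $c_*=(c_L-c_{L-1})/2$. To see that $c_*>0$, suppose that $\delta_0\le r$ and consider the last $k\le j$ with $\delta_k\le r$. Either the next $L$ distances exceed $r$, or $\delta_{k'}\le r$ for some $k'\in(j,j+L]$. Hence

$$C(r)\le(j+1)\big(C_L(r)-C_{L-1}(r)\big)+KL(\theta^j+r)C(r),$$

and it suffices to fix $j$ large.

**2. Poisson approximation.** We use Theorem 2 of [1]. Let $\xi_a$ be indicators with means $p_a$, and let each index $a$ have a neighbourhood $\mathcal N_a\ni a$. The total variation distance from $(\xi_a)$ to independent Poisson variables with the same means is at most $4(b_1+b_2+b_3)$, where

$$b_1=\sum_a\sum_{a'\in\mathcal N_a}p_ap_{a'},\qquad b_2=\sum_a\sum_{a'\in\mathcal N_a\setminus\{a\}}\mathbb E\,\xi_a\xi_{a'},$$

$$b_3=\sum_a\mathbb E\big|\mathbb E(\xi_a-p_a\mid\xi_{a'},\,a'\notin\mathcal N_a)\big|.$$

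Take $a=(i,j,\varrho)$, where $m<i<j\le N-m$ is a far pair and $\varrho\le r_+$ is one of the finitely many values of $|X_i'-X_j'|$. Let $\xi_a$ indicate that $(i,j)$ is a closest approach of $(X_i')$ at distance $\varrho$. Two triples are neighbours if they have time indices within $5m$ of each other.

By (M), $b_1\le KmN^{4\kappa-1}$. Applying (M) to the two windows of $\xi_a$ and the three outer blocks gives $b_3\le K\theta^mN^{2\kappa}$. As in Section 5.3, the terms of $b_2$ with one link total at most $Kmr_+^\alpha N^{3\kappa}$.

The other terms of $b_2$ involve $(i,j)$ and $(i+k,j+l)$ with $|k|,|l|\le5m$. After summation over the distances, each is $O(N^{-\gamma}r_+^D)$. To see this, fix a small $c_3>0$ and use (M) to pass to independent orbits.

- If $k=l$ and $|k|\le m$, the two events are incompatible.
- If $\max(|k|,|l|)\ge c_3\log N$, use (5.2).
- Otherwise $k\ne l$. The inequalities $|x-y|\le2r_+$ and $|f^kx-f^ly|\le2r_+$ imply $|f^kx-f^lx|\le r':=Kr_+N^{Kc_3}$. Apply Lemma 1(d) to $x$, and then Lemma 1(c) to $y$. The probability is at most $Kr_+^\alpha\sqrt{C(r')C(r_+)}$, which suffices by (5.1) when $c_3$ is small.

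Thus $b_1+b_2+b_3\le Km^2N^{4\kappa-\gamma}$, which tends to $0$ for $\kappa$ small.

Let $F_N(r)$ be the mean number of points of the approximating Poisson process in $[0,r]$. By (M), (5.11) and Section 5.2,

$$F_N(r)=\tfrac12N^2q_N(r)\big(1+O(m/N)\big)=c_*N^2r^D\big(1+o(1)\big)$$

uniformly on $[r_-,r_+]$. Under Assumption C, the $o(1)$ is $O(N^{-\gamma})$.

The points of the process can be written $F_N^{-1}(\Gamma_l)$, with the generalized inverse. With probability tending to $1$, they lie in $[2r_-,r_+/2]$ for all $l\le N^\kappa$. This proves the theorem for the far closest approaches of $(X_i')$.

**3. Return to the data.** Call a pair *close* if $|X_i-X_j|\le2r_+$. By Lemma 1(d), (M) and (5.2), the expected number of close pairs of each of the following kinds tends to $0$:

- pairs that are not far;
- pairs with an index within $3m$ of $1$ or $N$;
- pairs $(i,j)$ such that $(i+k,j+k)$ is also close for some $m/2<|k|\le2m$.

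With probability tending to $1$, the close pairs therefore form clumps along the diagonals $j-i=\text{constant}$. A clump with minimal distance at most $r_+$ contains exactly one closest approach of $(X_i)$ and exactly one of $(X_i')$. Their distances differ by at most $2\varepsilon_N$. The same bound then holds for the first $N^\kappa$ order statistics, and $\varepsilon_N/r_-$ is smaller than every power of $1/N$. □

### 5.5 Proofs of the corollaries

*Proof of Corollary 1.* Sufficiency follows from Theorems 3.1 and 3.2. Conversely, suppose that $a_N=\binom N2cr_N^D$ is bounded along a subsequence. As $r$ runs through $[r_N,2r_N]$, the quantity $\binom N2cr^D$ covers $[a_N,2^Da_N]$. But $\binom N2\widehat C_N(r)$ is always an integer. So the supremum in (3.3) is bounded below along this subsequence. □

*Proof of Corollary 2.* On a geometric grid, the error of the least squares slope is at most $K/\log(r_N'/r_N)$ times the supremum in (3.3). Apply Theorems 3.1 and 3.2. □

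*Proof of Corollary 3.* The ratios $\Gamma_l/\Gamma_{k+1}$, $l\le k$, are uniform order statistics. Hence $G_k=\sum_{l\le k}\log(\Gamma_{k+1}/\Gamma_l)$ has the Gamma$(k,1)$ law. On the event $\eta_N\le1/2$, Theorem 3.3 gives

$$D/\widehat D_k=G_k/k+O(\eta_N).$$

This proves the first assertion. Under Assumption C, $\sqrt k\,\eta_N\to0$ in probability, and (4.1) follows from the central limit theorem for $G_k$. □
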